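\documentclass{llncs}

\usepackage[lined,noend,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{shapes.geometric}

\newcommand{\Justify}{\textbf{Justify}}
\newcommand{\Zielonka}{\textbf{Zielonka}}
\newcommand{\ZJ}{\textsf{ZJ}}
\newcommand{\ZF}{\textsf{ZF}}
\newcommand{\oppon}{{\bar\alpha}}
\newcommand{\jl}{\mathit{jl}}
\newcommand{\djn}{\mathit{dj}}
\newcommand{\pr}{\mathit{Pr}}
\newcommand{\Attr}{\mathit{Attr}}

\title{Justifications and the Limits of Resetting Less in Zielonka's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A justification lets a parity game solver keep the partial strategies
that remain valid after it revises the winner of a node. This paper
determines how much Zielonka's algorithm can gain and lose by doing so.
On games with $n$ nodes in which one player has at most $s$ memoryless
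strategies, the variant of Lapauw, Bruynooghe and Denecker makes
$\Theta(n^s)$ recursive calls in the worst case, for every fixed $s$.
The classical algorithm is exponential already for $s=1$. On
unrestricted games, keeping more can be much worse: the variant can need
$2^{\Omega(n)}$ calls where the classical algorithm, by resetting one
more node, needs six. Unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time rule for choosing further nodes to reset keeps the
number of calls within a factor $2^{n^{1-\varepsilon}}$ of the best
choice, for any $\varepsilon>0$.
\end{abstract}

\section{Introduction}
In a parity game, the players Even (0) and Odd (1) move a token forever
through a finite directed graph. Each node carries a priority and
belongs to a player, who selects the next move there. The parity of the
largest priority that is seen infinitely often decides the play. A
solver has to find the winner of each node, together with winning
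strategies.

Model checking and synthesis are the main sources of such games. They
can be solved in quasi-polynomial time~\cite{calude,parys}, and
polynomial bounds have recently been reported~\cite{poly}. The recursive
algorithm of Zielonka~\cite{zielonka} is exponential~\cite{friedmann},
but it is among the fastest in practice. When it finds that it has
misjudged a node, it discards the strategy of one player in the current
subgame. Lapauw, Bruynooghe and Denecker~\cite{lbd20,lbd21} store
strategies in a \emph{justification}, and their operation \Justify{}
resets only the nodes that depend on the misjudged one. They observe
that larger resets are also correct, and their experiments favour the
smallest. We ask how far resetting less can improve Zielonka's
algorithm, and give three answers for games with $n$ nodes.
\begin{itemize}
\item If one player has at most $s$ memoryless strategies, the algorithm
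  with justifications makes at most $\sum_{i=1}^{s}\binom ni$ calls. For
  every fixed $s$ this is tight up to a constant factor, even when that
  player has a choice in a single node (Theorems~\ref{thm:upper}
  and~\ref{thm:tight}).
\item On unrestricted games, justifications can raise the number of
  calls from six to $2^{\Omega(n)}$ (Theorem~\ref{thm:loss}).
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time choice of
  resets between these two extremes keeps the number of calls within a
  factor $2^{n^{1-\varepsilon}}$ of the best choice
  (Theorem~\ref{thm:hard}).
\end{itemize}
All bounds hold however the algorithm breaks ties. We know of no earlier
polynomial bound that is due to justifications, and of no earlier proof
that they can slow a solver down exponentially.

Section~\ref{sec:prelim} recalls games and justifications.
Section~\ref{sec:alg} presents the algorithm, with the reset left open,
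and describes its calls in terms of attractors. We bound the gain in
Section~\ref{sec:gain} and the loss in Section~\ref{sec:loss}, which
ends with a comparison with earlier work. Section~\ref{sec:conclusion}
concludes.

\section{Parity games and justifications}\label{sec:prelim}
A \emph{parity game} $(V,E,O,\pr)$ consists of a finite graph $(V,E)$ in
which each node has a successor, an owner function $O:V\to\{0,1\}$ and a
priority function $\pr:V\to\mathbb{N}$. An infinite path is won by player
$p\bmod 2$, where $p$ is the largest priority that occurs on it
infinitely often. The opponent of player $\beta$ is $\bar\beta$. A
\emph{memoryless strategy} of $\beta$ fixes a successor for every node
of $\beta$. Each node is won by one of the players with such a
strategy~\cite{ej}.

A \emph{subgame} is a set $S\subseteq V$ in which every node has a
successor. We regard it as a game with the induced edges, and write
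$W_\beta(S)$ for the nodes that $\beta$ wins in it. Within $S$, player
$\beta$ \emph{forces} a node $v$ into $X\subseteq S$ if $O(v)=\beta$ and
$v$ has a successor in $X$, or if $O(v)=\bar\beta$ and all successors of
$v$ in $S$ are in $X$. The set $X$ is \emph{$\beta$-closed} if it
contains every node that $\beta$ forces into it. In that case
$S\setminus X$ is a subgame from which $\beta$ has no edge to $X$. The
\emph{attractor} $\Attr^S_\beta(X)$ is the least $\beta$-closed superset
of $X$.

The next three definitions are taken from~\cite{lbd21}.

\begin{definition}[Justification]
A justification is a triple $J=(V,D,H)$ with $D\subseteq E$ and a
\emph{hypothesis} $H:V\to\{0,1\}$. A node $v$ with an outgoing edge in
$D$ is \emph{justified for $H(v)$}. A \emph{direct justification} $\djn$
\emph{wins $v$ for $\beta$} if it consists of one edge leaving $v$ when
$O(v)=\beta$ and of all such edges otherwise, and all its edges end in
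nodes with hypothesis $\beta$.

The \emph{level} $\jl(v)$ is the least priority of an unjustified node
that is reachable from $v$ in $D$, including $v$ itself, and $+\infty$
if there is none. The level $\jl(\djn)$ is the least level of a node in
which an edge of $\djn$ ends.
\end{definition}

\begin{definition}[Safe justification]
$J$ is safe if (i) the $D$-edges of each justified node $v$ win $v$ for
$H(v)$, and each infinite $D$-path is won by the hypothesis of its
nodes, (ii) each unjustified node $v$ has the \emph{default} hypothesis
$\pr(v)\bmod 2$, and (iii) $\jl(v)\geq\pr(v)$ for all $v$.
\end{definition}

In a safe justification, $H$ is constant along $D$-paths. Hence a finite
level $\jl(v)$ has parity $H(v)$. To \emph{reset} a node is to delete
its outgoing $D$-edges and to restore its default hypothesis. Resetting
a set that is closed under $D$-predecessors preserves safety, because
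the other nodes cannot reach that set. We need \Justify{} only for
unjustified nodes.

\begin{definition}[Justify]
Let $J$ be safe, let $v$ be unjustified, and let $\djn$ win $v$ for
$\beta$ with $\jl(\djn)\geq\pr(v)$. If $H(v)\neq\beta$, the step
$\Justify(J,v,\djn)$ first resets all nodes with a $D$-path to $v$. In
either case it then adds $\djn$ to $D$ and sets $H(v)=\beta$.
\end{definition}

\begin{proposition}[{\cite[Lemma 1]{lbd21}}]
The result of such a step is a safe justification.
\end{proposition}

\section{Zielonka's algorithm with justifications}\label{sec:alg}
\subsection{Reset rules}
Algorithm~\ref{alg:z} works on a global justification, which initially
has no edges and the default hypothesis. The first call is
$\Zielonka(V)$. We refer to Line~\ref{line:first} as the \emph{first
loop}, to Line~\ref{line:second} as the \emph{second loop}, and to an
iteration of the enclosing loop as a \emph{round}.

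\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Fn}{Fn}{:}{}
\Fn{$\Zielonka(S)$}{
  $p\leftarrow\max\{\pr(v)\mid v\in S\}$; \ $\alpha\leftarrow p\bmod 2$\;
  \While{true}{
    \lWhile{some $\djn$ with $\jl(\djn)\geq p$ wins an unjustified $v\in S$ for $\alpha$}{$J\leftarrow\Justify(J,v,\djn)$\label{line:first}}
    $T\leftarrow\{v\in S\mid v \text{ is unjustified and } \pr(v)<p\}$\;
    \lIf{$T=\emptyset$}{\Return}
    $\Zielonka(T)$\;
    \lWhile{some $\djn$ with $\jl(\djn)>p$ wins an unjustified $v\in S$ for $\oppon$}{$J\leftarrow\Justify(J,v,\djn)$\label{line:second}}
    \If{the preceding loop made a step}{
      reset a set $R\subseteq S$ of nodes justified for $\alpha$ that is closed under $D$-predecessors\label{line:reset}\;
    }
  }
}
\caption{Zielonka's algorithm with a choice of resets.}\label{alg:z}
\end{algorithm}

\begin{definition}[Runs and reset rules]
A \emph{run} is an execution of Algorithm~\ref{alg:z} with arbitrary
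choices of $v$, $\djn$ and $R$. A \emph{reset rule} chooses $R$ at
Line~\ref{line:reset}, given the game and the run so far. We write \ZJ{}
for the algorithm that always takes $R=\emptyset$, and \ZF{} for the one
that takes the full set of nodes of $S$ justified for $\alpha$.
\end{definition}

\ZJ{} is Algorithm~2 of~\cite{lbd21}. By the next lemma, \ZF{} is the
classical algorithm, with its second recursive call written as a loop.
It includes the usual shortcut of stopping when the opponent attracts no
new node, as in~\cite[Algorithm~1]{dijk}. When we count calls, we
include the outermost one.

\subsection{The rounds of a call}
Consider a call on $S$, and let $P$ be the set of nodes of $S$ with
priority $p$. Let $T_i$ be the set $T$ of round $i$. Let $B_i$ and $K_i$
be the sets of nodes of $S$ that are justified for $\oppon$ and for
$\alpha$, respectively, at the end of round $i$, with
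$B_0=K_0=\emptyset$. Thus $K_i$ is the work of $\alpha$ that is kept.
Finally, put
\[
  A_i=\Attr^S_\alpha\bigl(K_{i-1}\cup(P\setminus B_{i-1})\bigr).
\]

\begin{lemma}\label{lem:rounds}
Every call of every run has the following properties.

(i) $S$ is a subgame. During the call, no node outside $S$ changes or
has a $D$-path into $S$.

(ii) The first loop of round $i$ resets nothing. It justifies exactly
the unjustified nodes that $\alpha$ forces into $A_i$. Each edge that it
adds inside $S$ ends in $P\setminus B_{i-1}$ or in a node already
justified for $\alpha$. Moreover, $T_i=S\setminus(A_i\cup B_{i-1})$.

(iii) If $T_i\neq\emptyset$, then
$B_i=\Attr^S_\oppon(B_{i-1}\cup W_\oppon(T_i))$. The justified nodes
that the second loop resets are exactly those that, at its start, have
hypothesis $\alpha$ and a $D$-path to $B_i$.

(iv) The call returns after at most $|P|+1$ direct recursive calls. Then
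every node of $S$ has a $D$-edge inside $S$, and $H$ gives the winners
of the subgame $S$.
\end{lemma}
\begin{proof}
We say that a call is \emph{proper} if, at its start, $S$ is a subgame
of unjustified nodes, all other nodes have level $>p$, and
\begin{equation}\label{eq:exit}
  H(w)\neq O(v)\quad\text{for every edge $(v,w)$ with $v\in S$ and $w\notin S$.}
\end{equation}
The first call is proper. We show by induction on $|S|$ that a proper
call satisfies (i)--(iv) and makes only proper calls.

Because of the levels, there is initially no $D$-path into $S$ from
outside. The call changes only nodes of $S$ and nodes with a $D$-path to
them. So (i) holds, and the nodes outside $S$ keep their levels. By
\eqref{eq:exit}, a node of $S$ that is justified for its owner has its
$D$-edge inside $S$. It follows that a node justified for one player
cannot be forced by the other into a set of nodes with the other's
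hypothesis~(*).

Outside the recursive calls, no $D$-edge ends in an unjustified node of
priority $<p$. This holds initially. A step adds edges only to nodes of
level $\geq p$, and it does not reset those nodes. Every reset is closed
under predecessors. After a recursive call, no unjustified node of
priority $<p$ is left, by induction. Consequently, the nodes of $S$ of
level $\geq p$ are those that are justified or in $P$. Let $Z$ be the
set of those with hypothesis $\alpha$, and $B$ the set of the others.
The nodes of $B$ are justified and, by parity, have level $>p$. By
\eqref{eq:exit}, an unjustified node passes the test of the first loop
iff $\alpha$ forces it into $Z$. It passes the test of the second loop
iff $\oppon$ forces it into $B$.

Round $i$ starts with $Z=K_{i-1}\cup(P\setminus B_{i-1})$ and with the
$\oppon$-closed set $B=B_{i-1}$. If the first loop changes the
hypothesis of a node, this node has priority $<p$ and hence no incoming
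$D$-edge. So nothing is reset. By (*), the loop ends with $Z=A_i$, which
gives (ii). As $A_i$ is $\alpha$-closed and $B_{i-1}$ is
$\oppon$-closed, a node of $\alpha$ in $T_i$ has no successor in $A_i$
and has one in $S\setminus B_{i-1}$. The symmetric statement holds for
$\oppon$. Hence the call on $T_i$ is proper.

The second loop starts with $B=B_{i-1}\cup W_\oppon(T_i)$ and resets
only nodes with hypothesis $\alpha$. By (*), it ends when $B$ has grown
to the attractor. It adds no edges between nodes with hypothesis
$\alpha$, so a node that it resets had a $D$-path to $B_i$ at its start.
Conversely, if a node stays justified for $\alpha$, then the nodes it
reaches are unchanged, so they are not in $B_i$. This gives (iii).

The first step of a second loop moves a node of $P$ into $B$, where it
stays. If the loop makes no step, the next set $T$ is empty. This bounds
the number of recursive calls. When $T_i=\emptyset$, we have
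$S=A_i\cup B_{i-1}$. Since $\oppon$ forces no node of $A_i$ into
$B_{i-1}$, player $\alpha$ forces all of them into $A_i$, and so they
are justified. The $D$-edges inside $S$ then form winning strategies in
the subgame, by safety. \qed
\end{proof}

All sets $T_i$ avoid $P$, and $|P|+1\leq 2^{|P|}$. So, by induction,
every run on $n$ nodes makes fewer than $2^n$ calls.

\section{What justifications gain}\label{sec:gain}
\subsection{An upper bound}
We show that \ZJ{} can pass a node to two recursive calls only if, for
each player, some edge of that player is missing from one of the two
subgames.

\begin{definition}[Choices]
The number of \emph{choices} of $\beta$ in a subgame $S$ is
\[
  c_\beta(S)=\sum_{v\in S,\ O(v)=\beta}\bigl(|\{w\in S\mid (v,w)\in E\}|-1\bigr).
\]
\end{definition}

For subgames $T\subseteq S$ we have $c_\beta(T)\leq c_\beta(S)$, and the
inequality is strict if $\beta$ has an edge from $T$ to $S\setminus T$.
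The number of memoryless strategies of $\beta$ is the product of the
out-degrees of its nodes, which is at least $c_\beta(V)+1$.

\begin{lemma}\label{lem:choice}
Let a call of \ZJ{} on $S$ make its direct recursive calls on
$T_1,\dots,T_r$.

(i) For all $i\geq2$, $c_\alpha(T_i)<c_\alpha(S)$.

(ii) If $c_\oppon(T_i)=c_\oppon(S)$, then $T_i\cap T_j=\emptyset$ for all $j>i$.
\end{lemma}
\begin{proof}
(i) Suppose that $r\geq2$ and take a node of $T_2$. It was justified
when the call on $T_1$ returned, and it is in neither $B_1$ nor $K_1$.
By Lemma~\ref{lem:rounds}(iii), it had a $D$-path to $B_1$, and by
Lemma~\ref{lem:rounds}(i) this path lies in $S$. So some edge leads from
$S\setminus B_1$ to $B_1$. As $B_1$ is $\oppon$-closed, this edge starts
in a node of $\alpha$, and $S\setminus B_1$ is a subgame. Hence
$c_\alpha(S\setminus B_1)<c_\alpha(S)$. All $T_i$ with $i\geq2$ are
contained in $S\setminus B_1$.

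(ii) Here $\oppon$ has no edge from $T_i$ to $S\setminus T_i$. Consider
the moment at which the call on $T_i$ returns. A node of $\alpha$ in
$W_\alpha(T_i)$ has a single $D$-edge, which stays in $T_i$. So a
$D$-path from $W_\alpha(T_i)$ either stays in $W_\alpha(T_i)$ or leaves
$S$ for good. It meets no unjustified node of $S$. Hence no later step
of the call on $S$ resets a node of $W_\alpha(T_i)$. The nodes of
$W_\oppon(T_i)$ belong to $B_i$ and to all later sets $B_j$. Thus all of
$T_i$ stays justified. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a game with $n$ nodes in which one of the players has fewer
than $s$ choices, as is the case if this player has at most $s$
memoryless strategies. Every run of \ZJ{} makes at most
$F(n,s)=\sum_{i=1}^{s}\binom ni$ calls and at most $3nF(n,s)$ \Justify{}
steps.
\end{theorem}
\begin{proof}
The function $F$ is monotone, and it satisfies $F(n,0)=0$,
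$F(a,s)+F(b,s)\leq F(a+b,s)$ and, for $n,s\geq1$,
\begin{equation}\label{eq:pascal}
  F(n,s)=1+F(n-1,s)+F(n-1,s-1).
\end{equation}
Fix the player $\beta$. We prove by induction on $n$, for all $s$, that
a call on a set $S$ with $|S|=n$ and $c_\beta(S)<s$ accounts for at most
$F(n,s)$ calls.

Let $q=|P|$. The sets $T_1,\dots,T_r$ lie in $S\setminus P$, and
$r\leq q+1$. If $r=0$ there is nothing to prove. If $\beta=\alpha$, mark
$T_1$. If $\beta=\oppon$, mark $T_r$ and all $T_i$ with
$c_\beta(T_i)=c_\beta(S)$. By Lemma~\ref{lem:choice}, the marked sets
are pairwise disjoint, and in each of the at most $q$ others $\beta$ has
fewer than $s-1$ choices. So the number of calls is at most
\[
  1+F(n-q,s)+q\,F(n-q,s-1).
\]
Applying \eqref{eq:pascal} $q$ times shows that this is at most $F(n,s)$.

A call with $r$ direct recursive calls executes the first loop $r+1$
times and the second loop $r$ times. So a run with $N$ calls executes
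fewer than $3N$ such loops, and each of them justifies a node at most
once. \qed
\end{proof}

In particular, \ZJ{} makes at most $n$ calls on a \emph{solitaire} game,
in which one player has no choice.

\subsection{A matching family}
Each choice can indeed cost a factor that is linear in $n$. Our games
consist of \emph{ladders}, which Even gives up one rung per round. A
single edge of Odd ties everything below a ladder to its top, so that
the loss of each rung resets all of it.

\begin{definition}[Ladder games]
For $s,m\geq1$, the game $G_{s,m}$ has the following nodes, where
$1\leq j\leq s$, $1\leq i\leq m$, and $h_{j,0}$ stands for $u_j$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{node}&\text{owner}&\text{priority}&\text{successors}\\\hline
x        &\text{Odd} &0   &x',\ e_2,\dots,e_s\\
x'       &\text{Even}&0   &x\\
u_j      &\text{Even}&4j-1&x\\
e_j      &\text{Even}&4j-2&h_{j,m},\ x\\
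h_{j,i}  &\text{Even}&4j-2&t_{j,i}\\
t_{j,i}  &\text{Even}&4j-3&t'_{j,i},\ h_{j,i-1}\\
t'_{j,i} &\text{Odd} &4j-3&t_{j,i}
\end{array}
\]
\emph{Layer} $j$ consists of the nodes with first index $j$. For
$0\leq j\leq s$, the subgame $S_j$ consists of $x$, $x'$ and the layers
$1,\dots,j$.
\end{definition}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[->,>=stealth,
  ev/.style={draw,minimum size=7mm,inner sep=1pt},
  od/.style={draw,diamond,minimum size=9mm,inner sep=0pt}]
\node[ev] (e)  at (0,0)     {$e_j$};
\node[ev] (h2) at (1.6,0)   {$h_{j,2}$};
\node[ev] (t2) at (3.2,0)   {$t_{j,2}$};
\node[ev] (h1) at (4.8,0)   {$h_{j,1}$};
\node[ev] (t1) at (6.4,0)   {$t_{j,1}$};
\node[ev] (u)  at (8,0)     {$u_j$};
\node[od] (s2) at (3.2,1.4) {$t'_{j,2}$};
\node[od] (s1) at (6.4,1.4) {$t'_{j,1}$};
\node[od] (x)  at (0,-1.4)  {$x$};
\node[ev] (y)  at (-1.6,-1.4) {$x'$};
\path (e) edge (h2) (h2) edge (t2) (t2) edge (h1) (h1) edge (t1) (t1) edge (u)
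  (t2) edge[bend left] (s2) (s2) edge[bend left] (t2)
  (t1) edge[bend left] (s1) (s1) edge[bend left] (t1)
  (e) edge[bend left] (x) (x) edge[bend left] (e)
  (x) edge[bend left] (y) (y) edge[bend left] (x);
\draw (u) |- (x);
\end{tikzpicture}
\caption{A layer $j\geq2$ for $m=2$, with the shared nodes $x$ and $x'$.
Even moves in the squares and Odd in the diamonds.}\label{fig:layer}
\end{figure}

Figure~\ref{fig:layer} shows a layer. The game has $s(3m+2)+2$ nodes.
Odd has a choice only in $x$, and so has $s$ memoryless strategies. Even
wins all of $S_j$ by always moving towards $x$, directly so from the
nodes $e_l$. The only cycles that avoid $x$ are those on a pair
$t_{j,i},t'_{j,i}$, and Odd wins them. Hence every infinite path won by
Even visits $x$, and every cycle contains nodes of both players.

\begin{lemma}\label{lem:ladder}
In any run on any game, a call on a set that induces $G_{s,m}$, up to an
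even shift of the priorities, accounts for at least $(m+1)^s$ calls and
at least $m(m+1)^s$ \Justify{} steps.
\end{lemma}
\begin{proof}
We show that a call on $S_1$ accounts for at least $m+1$ calls and
$m(m+1)$ steps, and that a call on $S_j$ with $j\geq2$ leads to at least
$m+1$ calls on $S_{j-1}$. Lemma~\ref{lem:rounds} is used throughout.

In a call on $S_j$ we have $P=\{u_j\}$. Odd does not attract its only
predecessor $t_{j,1}$, so the first recursive call is on
$S_j\setminus\{u_j\}$. We analyse this call and omit the index $j$ from
the nodes. Here $\alpha$ is Even and $P=\{e,h_1,\dots,h_m\}$. Let
$L_i=\{h_i,t_i,t_i'\}$ be the $i$-th \emph{rung}. We claim that, for
$0\leq i\leq m$,
\begin{equation}\label{eq:rungs}
  B_i=L_1\cup\dots\cup L_i,\qquad K_i\text{ meets no rung},\qquad
  K_i=\emptyset\text{ if }j\geq2.
\end{equation}
This holds for $i=0$. Assume it for $i-1$, and consider round $i\leq m$.

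The attractor $A_i$ contains $e$, $h_i$ and the rungs
$L_{i+1},\dots,L_m$. Even forces all of these except $h_i$ into $A_i$,
so they are justified after the first loop. For $l>i$, the $D$-edge of
$t_l$ leads to $h_{l-1}$, since its other edge would give a cycle won by
Odd. So all nodes of $L_{i+1},\dots,L_m$ have a $D$-path to $h_i$.

The pair $t_i,t_i'$ can be left only through $h_{i-1}$, which is in
$B_{i-1}$ or outside the subgame. So the pair is not attracted, and
$\{t_i,t_i'\}\subseteq T_i\subseteq\{t_i,t_i'\}\cup S_{j-1}$. No edge
joins the pair and $S_{j-1}$. If $j\geq2$, then $K_{i-1}=\emptyset$ and
Even has no edge out of the subgame $S_{j-1}$, so $T_i$ contains all of
$S_{j-1}$. If $j=1$, the nodes of $S_0$ have priority $0$. In both cases
$W_1(T_i)=\{t_i,t_i'\}$. Odd then attracts $h_i$. Its predecessor,
$t_{i+1}$ or $e$, belongs to Even and has another successor. So
$B_i=B_{i-1}\cup L_i$, and the later rungs are reset.

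Now let $j\geq2$. Since $x\notin A_i$, the $D$-edge of $e$ leads to
$h_m$, so $e$ has a $D$-path to $h_i$. When the call on $T_i$ returns,
each node of $S_{j-1}$ starts an infinite $D$-path inside $T_i$. This
path is won by Even and therefore visits $x$. The node $x$ belongs to
Odd and is justified for Even, so $(x,e)\in D$. Thus every node of the
subgame that is justified for Even has a $D$-path to $h_i$. Hence
$K_i=\emptyset$, which proves \eqref{eq:rungs}.

For $j=1$, each round $i\leq m$ makes a recursive call and justifies the
$3(m-i+1)$ nodes of $L_i,\dots,L_m$. This gives the required numbers.
For $j\geq2$ and $i\leq m$, the nodes of highest priority in $T_i$ are
$t_i$ and $t'_i$. They attract nothing, so the call on $T_i$ makes a
call on $S_{j-1}$. Finally, $A_{m+1}=\{e\}$ and $T_{m+1}=S_{j-1}$, which
gives one more. \qed
\end{proof}

\begin{theorem}\label{thm:tight}
Let $s\geq1$ and $n>6s$. On games with at most $n$ nodes in which one
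player has at most $s$ memoryless strategies, the worst-case number of
calls of \ZJ{} lies between
\[
  \Bigl\lfloor\frac{n-1}{3s}\Bigr\rfloor^{s}
  \qquad\text{and}\qquad
  \Bigl(\frac{\mathrm{e}\,n}{s}\Bigr)^{s}.
\]
For fixed $s$, the worst case is $\Theta(n^s)$ calls and
$\Theta(n^{s+1})$ \Justify{} steps. The lower bounds hold for every run
under every reset rule, on games in which Odd has a choice in at most
one node.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and
$F(n,s)\leq(\mathrm{e}\,n/s)^s$. For the lower bounds, apply
Lemma~\ref{lem:ladder} with $m+1=\lfloor(n-1)/(3s)\rfloor\geq2$. The
game $G_{s,m}$ then has $3s(m+1)-s+2\leq n$ nodes. \qed
\end{proof}

\begin{example}\label{ex:solitaire}
The game $G_{s,2}$ has $n=8s+2$ nodes, and every run makes at least
$3^{(n-2)/8}$ calls on it. So a single node of large out-degree cancels
the gain. Now delete the edges $(x,e_j)$, which leaves a solitaire game.
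The proof of Lemma~\ref{lem:ladder} needs these edges only to show that
$K_i=\emptyset$, and \ZF{} ensures this by itself. Hence \ZF{} still
makes at least $3^{(n-2)/8}$ calls, while \ZJ{} makes at most $n$.
\end{example}

\section{What justifications lose}\label{sec:loss}
A node that is kept takes its attractor out of the next subgame. This
may remove a node of high priority that would have attracted a difficult
part of the game, and so would have spared the algorithm from solving
it. Keeping a node can therefore either hide or expose such a part. We
use both effects to let an arbitrary formula decide which resets are
good.

\begin{definition}[Formula games]
Let $G$ be a game in which every cycle contains nodes of both players.
Let $\varphi$ be a formula in conjunctive normal form with variables
$v_1,\dots,v_r$ and clauses $1,\dots,\ell$, where $r,\ell\geq1$. The game
$G_\varphi$ contains a copy $G^c$ of $G$ for each clause $c$. Their
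priorities are shifted by even numbers, so that those of $G^c$ are below
those of $G^{c+1}$. Let $M$ be an even number above all of them. The
other nodes are as follows.
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{node}&\text{owner}&\text{priority}&\text{successors}\\\hline
a  &\text{Even}&M+4&d\\
b  &\text{Even}&M+2&z\\
w_i&\text{Even}&M+1&d,\ v_i\\
y_c&\text{Even}&M+1&d,\ \text{each $v_i$ that occurs positively in $c$}\\
d  &\text{Even}&M  &d,\ b\\
v_i&\text{Odd} &M  &v_i,\ a\\
z  &\text{Odd} &1  &z
\end{array}
\]
Each node of Even in $G^c$ gets an \emph{exit} edge to $y_c$. Each node
of Odd in $G^c$ gets an exit edge to $w_i$ for every literal $\neg v_i$
of $c$.
\end{definition}

\begin{lemma}\label{lem:formula}
Every run on $G_\varphi$ first reaches Line~\ref{line:reset} after four
calls. The possible sets $R$ are then exactly the subsets of
$\{v_1,\dots,v_r\}$. Read the variables in $R$ as false and the others
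as true. If this assignment satisfies $\varphi$, the run makes at most
six calls. Otherwise it makes a call on one of the copies $G^c$.
\end{lemma}
\begin{proof}
We start with two facts. Let $A$ be the attractor for $\beta$, in a
subgame $S$, of a set that is disjoint from the copies.
\begin{itemize}
\item[(A)] If $G^c\subseteq S$ and no exit of $\beta$ from $G^c$ ends in
  $A$, then $A\cap G^c=\emptyset$. Indeed, each node of $G^c$ has a
  successor in $G^c$, so none can be attracted first.
\item[(B)] Suppose that $A$ contains the nodes of $\beta$ in $G^c\cap S$,
  and that no exit of $\bar\beta$ from $G^c$ ends in $S\setminus A$.
  Then $G^c\cap S\subseteq A$. Indeed, the nodes of $\bar\beta$ in $G^c$
  induce an acyclic graph, so they are attracted one by one.
\end{itemize}
We now follow the run with Lemma~\ref{lem:rounds}.

\emph{Before the reset.} In the first call, $a$ attracts nothing,
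because Odd can stay in $v_i$. So the second call is on
$V\setminus\{a\}$, with $P=\{b\}$. From here on, $A_i$, $B_i$, $K_i$ and
$T_i$ refer to this call. The set $A_1$ contains $b$, $d$, all $w_i$ and
$y_c$ and, by (B), all copies. By Lemma~\ref{lem:rounds}(ii), each of
its nodes has a $D$-path to $b$. The third call is on
$T_1=\{z,v_1,\dots,v_r\}$ and the fourth is on $\{z\}$. They justify the
$v_i$ for Even and $z$ for Odd, without a step in a second loop. Then
$B_1=\{z,b\}$, and the step that justifies $b$ resets the rest of $A_1$.
Only the $v_i$ remain justified for Even, and none has a $D$-predecessor
other than itself. So any subset $R$ of them can be reset, and $K_1$ is
the set of true variables.

\emph{After the reset.} Outside the copies, $A_2$ consists of the true
variables $v_i$, their nodes $w_i$, and the nodes $y_c$ of the clauses
with a true positive literal. In particular $d\in T_2$, and the fifth
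call is on $T_2$. If $T_2$ has no node of priority $M+1$, then all
variables and clauses are true, and $T_2=\{d\}$ by (B). The fifth call
then returns at once.

Otherwise the fifth call computes the attractor $A'$ for Odd of the
nodes $w_i$ and $y_c$ in $T_2$. It contains neither $d$ nor a variable.
There are three kinds of clauses $c$.
\begin{itemize}
\item The clause has a true literal $\neg v_i$. Then $w_i\in A'$, and
  $y_c$ is in $A'$ or outside $T_2$. By (B), $G^c\cap T_2\subseteq A'$.
\item The clause is true, but has no true negative literal. Then all
  exits from $G^c$ end in $A_2$. By (B), $G^c\subseteq A_2$.
\item The clause is false. Then $y_c\notin A_2$, and the exits of Odd
  end in $A_2$, hence outside $T_2$. By (A), $G^c$ meets neither $A_2$
  nor $A'$.
\end{itemize}
So the sixth call is on the set $T'$ that consists of $d$, the false
variables and the copies of the false clauses.

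\emph{A satisfying assignment.} In this case all nodes of $T'$ have
priority $M$, and the sixth call returns at once. Even then attracts all
$w_i$ and $y_c$ in $T_2$ through $d$. If a node of Even in $G^c$ lies in
$T_2$, then so does $y_c$. Hence, by (B), Even attracts all of $T_2$,
and the fifth call returns. At this point, as in the case $T_2=\{d\}$,
only $a$ is unjustified, and its successor $d$ is justified for Even. So
the second and the first call return without further recursion.

\emph{A falsifying assignment.} Let $c$ be the least false clause.
Within $T'$, no edge joins $G^c$ and the other nodes, and these all have
higher priorities than $G^c$. So the first attractor of a call on a set
$S$ with $G^c\subsetneq S\subseteq T'$ is nonempty and disjoint from
$G^c$. Following first recursive calls from $T'$, we arrive at a call on
$G^c$. \qed
\end{proof}

\begin{theorem}\label{thm:loss}
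For every $s\geq1$ there is a game with $n=8s+9$ nodes on which every
run of \ZF{} makes at most six calls, while every run of \ZJ{} makes at
least $3^{(n-9)/8}$ calls. In its whole run, \ZF{} resets just one node
at Line~\ref{line:reset}.
\end{theorem}
\begin{proof}
Take $G_\varphi$ for $G=G_{s,2}$ and $\varphi=\neg v_1$. It has seven
nodes besides the copy of $G$. \ZF{} chooses $R=\{v_1\}$, which satisfies
$\varphi$. It reaches Line~\ref{line:reset} only once more, in the fifth
call, when no node of that subgame is justified for Odd. \ZJ{} chooses
$R=\emptyset$, which falsifies $\varphi$. Now apply
Lemmas~\ref{lem:formula} and~\ref{lem:ladder}. \qed
\end{proof}

Every run makes fewer than $2^n$ calls, so this loss is the largest
possible up to the constant in the exponent.

\begin{example}
Running both extremes side by side does not suffice either. For
$G=G_{s,2}$ and $\varphi=v_1\land\neg v_2$, both \ZJ{} and \ZF{} make at
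least $3^s$ calls on $G_\varphi$. A run that keeps $v_1$ and resets
$v_2$ makes at most six.
\end{example}

We say that a reset rule is \emph{within a factor $f(n)$} if, on every
game with $n$ nodes, every run that follows the rule makes at most
$f(n)$ times as many calls as the best run with arbitrary resets.

\begin{theorem}\label{thm:hard}
Let $0<\varepsilon<1$. If some reset rule that is computable in
polynomial time is within a factor $2^{n^{1-\varepsilon}}$, then
$\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
We use the rule to decide whether a formula $\varphi$ with $r$ variables
and $\ell$ clauses is satisfiable. Put
$s=(11(r+\ell))^{\lceil1/\varepsilon\rceil}$ and $G=G_{s,2}$. The game
$G_\varphi$ can be built in polynomial time, and it has
\[
  n=\ell(8s+3)+2r+4\leq 11(r+\ell)\,s\leq s^{1+\varepsilon}
\]
nodes. Hence $n^{1-\varepsilon}\leq s$. Simulate a run until it first
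reaches Line~\ref{line:reset}, and let the rule choose $R$. This takes
polynomial time. Accept iff $R$ describes a satisfying assignment.

An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable,
the best run makes at most six calls, by Lemma~\ref{lem:formula}. So a
run that follows the rule makes at most $6\cdot2^s<3^s$ calls. By
Lemma~\ref{lem:ladder}, it makes no call on a copy of $G$. By
Lemma~\ref{lem:formula}, its set $R$ satisfies $\varphi$. \qed
\end{proof}

\subsubsection{Discussion}
In~\cite[Section~4]{lbd21}, a step with direct justification $\djn$ is
allowed to reset further nodes of level below $\jl(\djn)$. The decisive
resets in $G_\varphi$ are of this kind. When $b$ is justified, its direct
justification has level $+\infty$, while the $v_i$ have level $M+4$.

Gazda and Willemse~\cite{gw} proved that the classical algorithm needs
$\Omega(2^{n/3})$ time on solitaire games. They also showed that it
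becomes polynomial on them when each call is decomposed into strongly
connected components. This is the closest precedent for
Theorem~\ref{thm:upper}, which needs no decomposition and covers any
fixed number of choices. Benerecetti, Dell'Erba and
Mogavero~\cite{bdm} constructed games that stay hard under such
decompositions and under memoization. Thejaswini, Ohlmann and
Jurdzi\'nski~\cite{toj} reuse attractor decompositions between recursive
calls, and so improve worst-case bounds. These works compare worst
cases, whereas Section~\ref{sec:loss} compares runs on the same game.

Two ideas in the ladder games are borrowed. A single ladder is the
familiar example on which the classical algorithm for B\"uchi games is
quadratic, see~\cite{chp}. In the Two Counters games of van
Dijk~\cite{dijk}, a lower part is invalidated through edges of the
opponent to misleading nodes of high priority, which he calls
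distractions. Those games give a lower bound of $2^{\Omega(\sqrt n)}$
for a range of attractor-based solvers. Here one such edge serves a
whole ladder, which is what makes the exponent in
Theorem~\ref{thm:tight} exact.

Our lower bounds concern Algorithm~\ref{alg:z} and not the difficulty of
the games. A game in which Odd has $s$ strategies reduces to $s$
solitaire games. The bounds are also compatible with the speed-ups on
benchmarks that are reported in~\cite{lbd20}.

\section{Conclusion}\label{sec:conclusion}
This paper measured the effect of justifications on Zielonka's
algorithm. First, we showed that they make it polynomial when one player
has a fixed number $s$ of memoryless strategies, and that the worst case
is then $\Theta(n^s)$ calls. No other reset rule improves this order.
Next, we showed that the smallest reset can be exponentially worse than
the classical one. The good resets can be the solutions of any given
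formula, so no efficient rule is close to the best on all games unless
$\mathrm{P}=\mathrm{NP}$.

Questions that remain open include: (i) whether priority promotion with
justifications has a bound like that of Theorem~\ref{thm:upper}, (ii)
whether it can also lose exponentially by resetting less, and (iii)
whether \ZJ{} and \ZF{} have the same exponential growth rate on
unrestricted games.

\end{document}
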